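# Two-Dimensional Subproblems and the Pointwise Minimax Risk with Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a density at one point of the sphere $S_d$ or of $\mathbf R^d$, over the Sacks–Ylvisaker class. The class is assumed to contain densities that are flat around the point and arbitrarily close to their upper bound there. For squared error on $S_2$, the known bounds for the asymptotic minimax risk differ by a factor of 1.18. We improve both bounds and reduce the factor to 1.035. The same factor holds for all $d\ge2$, and 1.044 holds for $d=1$. For the $p$th power of the error we find the asymptotic minimax risk, in each dimension, up to a relative error $o(1/p)$, where $p\to\infty$ after the sample size. The lower bounds use a two-parameter subproblem, and the upper bounds use a nonlinear function of two kernel estimators.

**AMS 2000 subject classifications**

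Primary: 62G07. Secondary: 62H11, 62G20.

**Key words and phrases**

asymptotic minimax risk, density estimation, Gaussian shift experiment, nonlinear estimator, spherical data, van Trees inequality.

## 1 Introduction

We estimate $f(x_0)$ from $n$ independent observations with density $f$. The density is bounded by $M$, and its first order Taylor remainder at $x_0$ is bounded by $C\|x-x_0\|^2/2$ near $x_0$. Sacks and Ylvisaker (1981) found the best kernel estimators for such classes. Donoho and Liu (1991), building on Ibragimov and Khas'minskii (1984), obtained a lower bound for all estimators from the hardest one-dimensional subproblem. For squared error on the line, their bounds differ by a factor of 1.243.

Klemelä (2003, Theorem 4.3 and Section 4.3.2) treated the sphere $S_2$. He showed that the minimax mean squared error, divided by $(3MC/(2\pi n))^{2/3}$, is asymptotically between $0.449$ and $0.530$. His lower bound is stated for the $p$th power of the error, but its numerical constant and the accompanying upper bound belong to $p=2$.

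We improve this theorem in two directions. The lower bounds require condition (1) below, which provides the flat densities that Klemelä's proof also uses.

First, for squared error on $S_2$ we replace the interval $[0.449,\,0.530]$ by
$$[0.493,\ 0.510].$$
Thus neither the one-dimensional subproblem nor the kernel estimator gives the true constant. Theorem 4.3 gives bounds within a factor of 1.035 in every dimension $d\ge2$.

Second, for large $p$ our lower and upper bounds meet. On $S_2$, both the lower and the upper limit of $n^{p/3}$ times the minimax risk are
$$\sqrt{\frac35}\left(\frac{MCp}{e\pi}\right)^{p/3}\left(1-\frac{319}{4050\,p}+o\Big(\frac1p\Big)\right),\qquad p\to\infty .$$
Theorem 5.2 gives the formula for every $d$. The leading term can already be reached with a two-point prior and a kernel estimator. Our proof of the second term uses both new constructions. We do not determine the exact constant for any fixed $p$.

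The lower bounds rest on the following observation. The usual two-point prior leaves the level of the density known at the edge of the kernel window, and a nonlinear estimator can exploit this. We add a second parameter that hides the level. Rectangular subproblems were used for other purposes by Donoho, Liu and MacGibbon (1990). We also use a weighted van Trees inequality, as in Bobrovsky, Mayer-Wolf and Zakai (1987) and Young (2026). Young applies it to one-parameter subproblems in Hölder regression. He obtains the factor 1.37 for second order smoothness on the line, and exact constants as $d\to\infty$.

Sacks and Strawderman (1982) discovered that linear minimax estimators in problems of this type can be improved by nonlinear corrections. We give explicit corrections and bound their maximal risk. The near optimality of affine estimators under other criteria, including high confidence levels, is studied by Donoho (1994) and Juditsky and Nemirovski (2009).

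Section 2 contains the notation. Section 3 reduces both bounds to a Gaussian experiment, by the localization used in Low (1992) and Klemelä (2003). Section 4 treats squared error, and Section 5 treats large $p$.

## 2 Basic Concepts

Let $\mathcal X=S_d\subset\mathbf R^{d+1}$ or $\mathcal X=\mathbf R^d$, where $d\ge1$, with Lebesgue measure $\mu$. Fix $x_0\in\mathcal X$ and $M,C,\delta>0$, and put $A=\{x\in\mathcal X:\|x-x_0\|\le\delta\}$. The class $\mathbf{SY}$ consists of the densities $f\le M$ such that
$$|f(x)-f(x_0)-(x-x_0)'\nabla f(x_0)|\le \tfrac C2\|x-x_0\|^2,\qquad x\in A .$$
On the sphere, $\nabla f(x_0)$ is the tangential gradient. We assume throughout that
$$M\mu(A)\le1<M\mu(\mathcal X).\tag{1}$$
This is used only for the lower bounds.

Let $V_d$ be the volume of the unit ball of $\mathbf R^d$, and define
$$\lambda_n=\left(\frac{4M}{V_dC^2n}\right)^{1/(d+4)},\qquad \varepsilon_n=\frac C2\lambda_n^2,\qquad y_n(x)=\frac{\|x-x_0\|^2}{\lambda_n^2}.$$
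Then $n\varepsilon_n^2V_d\lambda_n^d=M$. For $d=2$ we have $\varepsilon_n=(MC/(2\pi n))^{1/3}$. For $p\ge1$, let $\underline R_p$ and $\overline R_p$ be the lower and upper limits, as $n\to\infty$, of
$$\varepsilon_n^{-p}\inf_{\hat T}\sup_{f\in\mathbf{SY}}E_f|\hat T-f(x_0)|^p ,$$
where the infimum is over all estimators.

Put $q=d/2$ and $r=4/(d+4)$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,y])=y^q$. Inner products and norms of functions of $y$ refer to $L_2(\nu)$. The image of $\mu/(V_d\lambda_n^d)$ under $y_n$ has $\nu$-density $1$ in the Euclidean case and $(1-\lambda_n^2y/4)^{(d-2)/2}$ in the spherical case. So this density tends to $1$ uniformly on bounded intervals.

In the *Gaussian experiment with drift $F$* we observe
$$Y(\varphi)=\langle\varphi,F\rangle+W(\varphi)$$
for bounded $\varphi$ with bounded support. Here $W$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. We write $Z$ for a standard normal variable and $\phi$ for its density.

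For $a>0$ let
$$g_a(y)=(a-y)_+,\qquad G_a=\int g_a\,d\nu=\frac{a^{q+1}}{q+1},\qquad K_a=\frac{g_a}{G_a}.$$
Thus $K_a$ is the Epanechnikov kernel in the variable $y$. Integration gives, for $a\le b$,
$$\|g_a\|^2=raG_a,\qquad B_a:=\int yK_a\,d\nu=(1-r)a,\qquad \langle K_a,K_b\rangle=\frac{b-B_a}{G_b}.\tag{2}$$
For $a<b$ let $k=(g_b-g_a)/(b-a)$. This function equals $1$ on $[0,a]$ and decreases linearly to $0$ at $b$. We have $\langle g_a,k\rangle=G_a$ and
$$N:=\|k\|^2=\frac{rbG_b-raG_a-2(b-a)G_a}{(b-a)^2}.\tag{3}$$

## 3 Reduction to a Gaussian Shift Experiment

**Lemma 3.1** *Let $p\ge1$ and $0\le\eta<a<b$. Put $h=g_a-\eta k$, $\beta=a-\eta$ and $L=b-\beta$. Consider the drifts*
$$F=\sigma h+Uk,\qquad \sigma=\pm1,\quad |U|\le L .$$
*For any prior on $(\sigma,U)$, $\underline R_p$ is at least the Bayes risk for estimating $F(0)=\beta\sigma+U$ under the $p$th power loss.*

Proof. For $y\le a$ we have $|F(y)-F(0)|=y$. For $y>a$,
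$$|F(y)-F(0)|\le\beta+\eta k(y)+L(1-k(y))=b-(b-a)k(y)\le y .$$

Take $M'<M$ close to $M$. By (1), there is a density $f_0$ that equals $M'$ on $A$, equals a constant in $(0,M)$ on a set $A'$ disjoint from $A$, and vanishes elsewhere. In this proof, define $\lambda_n,\varepsilon_n,y_n$ with $M'$ in place of $M$. This multiplies $\varepsilon_n$ by $(M'/M)^{r/2}$.

For $F$ in the span of $h$ and $k$, put
$$T_nF=\varepsilon_nF(y_n)-c_n(F)I_{A'},$$
where $c_n(F)=O(\varepsilon_n\lambda_n^d)$ is chosen to make $\int T_nF\,d\mu=0$. For large $n$, uniformly in $(\sigma,U)$, the function $f_0+T_nF$ belongs to $\mathbf{SY}$. At $x_0$ it has gradient zero and value $M'+\varepsilon_nF(0)$.

The map $T_n$ is linear, $T_nF/f_0\to0$ uniformly on $A\cup A'$, and
$$n\int (T_nF_1)(T_nF_2)f_0^{-1}d\mu\to\langle F_1,F_2\rangle .$$
These properties give local asymptotic normality, and hence weak convergence of the product experiments to the Gaussian experiment (Klemelä 2003, Theorem 3.1). Under weak convergence, and for a nonnegative lower semicontinuous loss, the lower limit of the minimax risks is at least the minimax risk of the limit experiment (Le Cam 1972; Klemelä 2003, Theorem 2.1). The latter is at least any Bayes risk. Finally let $M'\to M$. □

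**Lemma 3.2** *Let $p\ge1$ and $a\ne b$. Put $D=\|K_b-K_a\|$ and $H=(K_b-K_a)/D$. For every Lipschitz function $\psi$,*
$$\overline R_p\le\sup_{F:\ |F(y)|\le y}E_F\big|Y(K_a)+\psi(Y(H))\big|^p .$$

Proof. For $j=a,b$ let
$$\hat f_j=\frac{n^{-1}\sum_{i=1}^n g_j(y_n(X_i))}{\int g_j(y_n)\,d\mu}.$$
Let $\Sigma$ be the Gram matrix of $K_a,K_b$, and let $(\zeta_a,\zeta_b)\sim N(0,\Sigma)$ be independent of the data. Put
$$\hat v=\min(1,\hat f_a/M),\qquad \tilde f_j=\hat f_j+\varepsilon_n\sqrt{1-\hat v}\,\zeta_j .$$
The estimator is
$$\tilde f_a+\varepsilon_n\psi\left(\frac{\tilde f_b-\tilde f_a}{\varepsilon_nD}\right).$$
Averaging over $\zeta$ removes the randomization without increasing the risk.

Take any sequence $f_n\in\mathbf{SY}$. Let $F_n(y)$ be the average of $(f_n-f_n(x_0))/\varepsilon_n$ over $\{y_n=y\}$. The linear Taylor term averages to zero, so $|F_n(y)|\le y$ on $[0,\max(a,b)]$ for large $n$. Every subsequence has a further subsequence along which $f_n(x_0)/M\to v\in[0,1]$ and $F_n\to F$ weakly on this interval, with $|F(y)|\le y$.

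Along it, the vector with components $(\hat f_j-f_n(x_0))/\varepsilon_n$ has limiting means $\langle K_j,F\rangle$ and limiting covariance $v\Sigma$. After centering, it is a sum of independent terms of size $O(\varepsilon_n)$. So it is asymptotically normal, and by Bernstein's inequality all its moments are bounded. Also $\hat v\to v$ in probability. Hence the corresponding vector formed from the $\tilde f_j$ converges in law to $(Y(K_a),Y(K_b))$ under drift $F$, with bounded moments. The normalized risks therefore converge to the expectation in the statement. □

## 4 Squared Error

### 4.1 Lower bound

Define
$$S(v)=2\sum_{j=0}^3\phi(j+\tfrac12)\operatorname{sech}\big((j+\tfrac12)\sqrt v\big).$$
Then
$$E\operatorname{sech}(\sqrt vZ)\ge S(v).\tag{4}$$
To see this, let $\Phi(z)=\phi(z)\operatorname{sech}(\sqrt vz)$. Its Fourier transform $\hat\Phi$ is a convolution of two positive, even, log-concave functions, so it decreases on $[0,\infty)$. By Poisson summation,
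$$\sum_{j\in\mathbf Z}\Phi(j+\tfrac12)=\hat\Phi(0)+2\sum_{l\ge1}(-1)^l\hat\Phi(2\pi l)\le\hat\Phi(0).$$
Dropping positive terms on the left gives (4).

**Lemma 4.1** *With the notation of Lemma 3.1, let*
$$\kappa=\langle h,k\rangle=G_a-\eta N,\qquad s=\|h\|^2=raG_a-2\eta G_a+\eta^2N,\qquad t=\kappa^2L^2/7 .$$
*Then*
$$\underline R_2\ \ge\ \beta^2e^{-s/2}\operatorname{sech}(\sqrt t)\,S(se^{t/s})+\frac{(75\pi/256)^2}{\frac67(N+\kappa^2)+\frac{25}{4L^2}}.\tag{5}$$

Proof. Give $U$ the density $w(u)=\frac{15}{16L}(1-u^2/L^2)^2$ on $[-L,L]$, so that $\kappa^2EU^2=t$. Given $U$, let $\sigma=\pm1$ have probabilities $e^{\pm\kappa U}/(2\cosh\kappa U)$. The likelihood is
$$\exp\{\sigma Y(h)+UY(k)-s/2-\kappa\sigma U-NU^2/2\}.$$
The prior cancels the interaction term $\kappa\sigma U$. Thus $\sigma$ and $U$ are independent given $Y$, and $E(\sigma\mid Y)=\tanh Y(h)$. The Bayes risk equals
$$\beta^2E\operatorname{sech}^2Y(h)+E\operatorname{Var}(U\mid Y,\sigma).\tag{6}$$

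Given $U=u$, the law of $Y(h)$ has density $e^{-s/2}\cosh(\cdot)/\cosh(\kappa u)$ with respect to $N(\kappa u,s)$. Hence
$$E[\operatorname{sech}^2Y(h)\mid U=u]=e^{-s/2}\operatorname{sech}(\kappa u)\,E\operatorname{sech}(\kappa u+\sqrt sZ).\tag{7}$$
Recall that $\operatorname{sech}z=Ee^{-\mathcal Tz^2/2}$, where $\mathcal T$ is the exit time of Brownian motion from $[-1,1]$. It follows that
$$E\operatorname{sech}(x+\sqrt sZ)=E\left[(1+s\mathcal T)^{-1/2}\exp\Big\{-\frac{x^2\mathcal T}{2(1+s\mathcal T)}\Big\}\right].$$
So (7) is a mixture of exponential functions of $\kappa^2u^2$. By Jensen's inequality, its mean is at least its value at $\kappa^2u^2=t$.

By convexity, $e^{tz}\le1+sz(e^{t/s}-1)$ for $0\le z\le1/s$. Taking $z=\mathcal T/(1+s\mathcal T)$ gives
$$E\operatorname{sech}(\sqrt t+\sqrt sZ)\ge E(1+se^{t/s}\mathcal T)^{-1/2}=E\operatorname{sech}\big(\sqrt{se^{t/s}}\,Z\big).$$
With (4), this gives the first term of (5).

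For the second term, let $\ell_u$ be the joint density of $(\sigma,Y)$ given $U=u$. Its Fisher information is $N+\kappa^2\operatorname{sech}^2(\kappa u)\le N+\kappa^2$. Put $w_1(u)=w(u)(1-u^2/L^2)^{1/2}$ and
$$\zeta=\frac{\partial_u(w_1\ell_u)}{w\ell_u}\bigg|_{u=U}.$$
Integration by parts gives $E(\zeta\mid Y,\sigma)=0$ and $E(U\zeta)=-\int w_1=-75\pi/256$. Moreover,
$$E\zeta^2\le(N+\kappa^2)\int\frac{w_1^2}{w}+\int\frac{(w_1')^2}{w}=\frac67(N+\kappa^2)+\frac{25}{4L^2}.$$
By the Cauchy–Schwarz inequality, the second term of (6) is at least $(EU\zeta)^2/E\zeta^2$. Lemma 3.1 completes the proof. □

### 4.2 Upper bound

Let $a<b$ and $\alpha,\gamma>0$. We apply Lemma 3.2 with
$$\psi(x)=(\alpha+\gamma)x-\gamma\sqrt e\,\sin x .$$
Put $\omega=-\langle K_a,H\rangle$, $x_+=(B_b-B_a)/D$ and $z_+=\sin(x_+/2)$. Define
$$\Psi(x)=\alpha x+\gamma(x-\sin x),$$
$$J(z)=\|K_a\|^2-2\omega\alpha+\alpha^2+\gamma^2(\sinh1-1)-4\gamma(\omega-\alpha-\gamma/e)z^2+4\gamma^2(1-1/e)z^4 .$$
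Let $\mathcal C(z)=c_0+c_1z+c_2z^2+c_3z^3$, where
$$c_0=B_a^2+J(0),\qquad c_1=4\alpha B_a,\qquad c_2=4\alpha^2-4\gamma(\omega-\alpha-\gamma/e),$$
and $c_3$ is determined by $\mathcal C(z_+)=(B_a+\Psi(x_+))^2+J(z_+)$.

**Lemma 4.2** *Assume that*
$$\alpha+2\gamma\le\omega,\qquad \omega\,(1-(a/b)^q)\le D,\qquad x_++B_a/\omega\le\pi .\tag{8}$$
*Then $\overline R_2\le\max_{0\le z\le z_+}\mathcal C(z)$.*

Proof. Let $|F(y)|\le y$, and put $u=\langle K_a,F\rangle$ and $x=\langle H,F\rangle$. Then $|u|\le B_a$, and by symmetry we may assume $x\ge0$. The variable $X=Y(H)$ is $N(x,1)$, and its covariance with $Y(K_a)$ is $-\omega$. We have
$$E\psi(X)=\Psi(x),\qquad \operatorname{Cov}(Y(K_a),\psi(X))=-\omega\Psi'(x),$$
$$\operatorname{Var}\psi(X)=(\alpha+\gamma)^2-2\gamma(\alpha+\gamma)\cos x+\gamma^2\{\sinh1-(1-1/e)\sin^2x\}.$$
With $z=\sin(x/2)$, the risk in Lemma 3.2 is therefore
$$(u+\Psi(x))^2+J(z).\tag{9}$$
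The first condition in (8) implies that $0\le\Psi'\le\omega$, and that $J$ is a decreasing function of $z^2\in[0,1]$.

Suppose $x>x_+$. The function $K_a+\omega H$ is linear on $[0,a]$ and nonnegative on $[a,\infty)$. By the second condition in (8), it is also nonnegative at $0$. Integrating it against $F(y)\le y$ gives
$$u+\omega x\le B_a+\omega x_+ .$$
Hence $-B_a\le u+\Psi(x)\le B_a+\Psi(x_+)$. Also $x\le x_++2B_a/\omega\le2\pi-x_+$, so $z^2\ge z_+^2$. Thus (9) is at most $\mathcal C(z_+)$.

Suppose $0\le x\le x_+$. Then (9) is at most $(B_a+\Psi(x))^2+J(z)$. Since
$$\frac{d\Psi}{dz}=\frac{2(\alpha+2\gamma z^2)}{\sqrt{1-z^2}},$$
this bound is a power series in $z$ that begins with $c_0+c_1z+c_2z^2$ and has nonnegative coefficients thereafter. The remaining sum, divided by $z^3$, is increasing and equals $c_3$ at $z_+$. So the bound is at most $\mathcal C(z)$. □

### 4.3 Values of the bounds

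**Theorem 4.3** *Assume (1). On $S_d$ and on $\mathbf R^d$ the following bounds hold.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\underline R_2\ge$ | 0.926 | 1.025 | 1.111 | 1.174 | 1.217 | 1.248 |
| $\overline R_2\le$ | 0.966 | 1.060 | 1.138 | 1.196 | 1.259 | 1.282 |

*For every $d\ge2$ we have $\overline R_2\le1.035\,\underline R_2$, and for $d=1$ we have $\overline R_2\le1.044\,\underline R_2$. When $d=2$, for all large $n$,*
$$0.493\le\left(\frac{2\pi n}{3MC}\right)^{2/3}\inf_{\hat T}\sup_{f\in\mathbf{SY}}E_f(\hat T-f(x_0))^2\le0.510 .$$

Proof. For the lower bounds, evaluate (5) using (2) and (3). In the table, $a,b,\eta$ are exact. The last two columns are the two terms of (5), rounded down.

| $d$ | $a$ | $b$ | $\eta$ | $N$ | $\kappa$ | $s$ | $t$ | first | second |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 1.6 | 8 | 0.66 | 1.8932 | 0.0997 | 0.7707 | 0.0708 | 0.4443 | 0.4822 |
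| 2 | 1.5 | 5.25 | 0.355 | 2.75 | 0.14875 | 0.6728 | 0.0533 | 0.7174 | 0.3083 |
| 3 | 1.47 | 4.2 | 0.23 | 3.7707 | 0.1807 | 0.5977 | 0.0409 | 0.8983 | 0.2131 |
| 4 | 1.44 | 3.6 | 0.16 | 4.9248 | 0.2074 | 0.5242 | 0.0331 | 1.0183 | 0.1563 |
| 5 | 1.4 | 3 | 0.12 | 5.5741 | 0.2587 | 0.4348 | 0.0283 | 1.0956 | 0.1219 |
| 6 | 1.38 | 2.7 | 0.09 | 6.5741 | 0.3150 | 0.3905 | 0.0282 | 1.1526 | 0.0955 |

For the upper bounds with $d\le4$, use Lemma 4.2 with the following exact values of $a,b,\alpha,\gamma$. Each row satisfies (8).

| $d$ | $a$ | $b$ | $\alpha$ | $\gamma$ | $D$ | $\omega$ | $x_+$ |
|---|---|---|---|---|---|---|---|
| 1 | 1.8 | 4.3 | 0.063 | 0.2 | 0.3841 | 0.6031 | 1.3018 |
| 2 | 1.55 | 3.45 | 0.064 | 0.24 | 0.5108 | 0.7191 | 1.2399 |
| 3 | 1.5 | 2.9 | 0.053 | 0.24 | 0.5281 | 0.7264 | 1.1362 |
| 4 | 1.45 | 2.5 | 0.047 | 0.25 | 0.5214 | 0.7147 | 1.0069 |

The maximum of $\mathcal C$ is attained at $z_+$ or at the smaller zero of $\mathcal C'$. It is given below, rounded up.

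| $d$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ | maximum |
|---|---|---|---|---|---|
| 1 | 0.95902 | 0.09072 | −0.35732 | 0.3727 | 0.9660 |
| 2 | 1.04930 | 0.13227 | −0.52778 | 0.5693 | 1.0597 |
| 3 | 1.12678 | 0.13629 | −0.55048 | 0.6230 | 1.1378 |
| 4 | 1.18504 | 0.13630 | −0.56691 | 0.6740 | 1.1952 |

For $d\ge5$ the classical kernel bound suffices. Take $\psi=0$ in Lemma 3.2, and choose $a$ so that $\|g_a\|^2=s=4/d$. Then
$$\overline R_2\le B_a^2+\|K_a\|^2=\frac{a^2}{1+s}=\frac d{d+4}\left(\frac{(d+2)(d+4)}{2d}\right)^{4/(d+4)},$$
which gives the entries for $d=5,6$.

For $d\ge7$ the classical two-point bound also suffices. With the same $a$, take $\eta=0$, $U=0$ and equally likely signs in Lemma 3.1. As in (7), we obtain
$$\underline R_2/\overline R_2\ge(1+s)e^{-s/2}E\operatorname{sech}(\sqrt sZ).$$
By (4), the right side exceeds $0.9663$, $0.974$ and $0.980$ for $d=7,8,9$, respectively. For $d\ge10$ we have $s\le0.4$. Since $\operatorname{sech}z\ge e^{-z^2/2}$, the right side is then at least $\sqrt{1+s}\,e^{-s/2}>0.968$. All these numbers exceed $1/1.035$.

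The last assertion follows on dividing $1.0257$ and $1.0597$ by $3^{2/3}$. □

## 5 High Powers of the Error

In this section $d$ is fixed and $p\to\infty$. Put
$$\tau=\frac r{1+r}=\frac4{d+8},\qquad \rho^2=\frac d{2(d+4)},\qquad \Lambda_p=\frac1{\sqrt{1+r}}\left(\frac{(d+2)p}{2e}\right)^{pr/2}.$$

### 5.1 An expansion of the loss

Let $m=p-1+\tau$ and $a=((d+2)m/2)^{r/2}$. By (2),
$$aG_a=m,\qquad \|g_a\|^2=rm,\qquad \|K_a\|^2=ra^2/m .$$
Since $r(1-\tau)=\tau$,
$$\frac{a^pe^{-rm/2}}{\sqrt{1+r}}=\Lambda_p\left(1-\frac{\tau(1-\tau)}{4p}+O(p^{-2})\right).\tag{10}$$
For real $\xi$ and $\chi$, put $z=\xi m^{-1/2}+\chi m^{-3/2}$ and
$$\Gamma(\xi,\chi)=\tfrac12\left(e^{-\sqrt m\,\xi}|1+z|^p+e^{\sqrt m\,\xi}|1-z|^p\right).$$
Let $P(\xi)=\xi^3/3-\tau\xi$ and $Q(\xi)=\xi^4/12-\tau\xi^2/2$.

**Lemma 5.1** *Uniformly for $|\xi|\le\log m$ and $|\chi|\le\log^4m$,*
$$\Gamma(\xi,\chi)=e^{-\xi^2/2}\left(1+\frac{Q(\xi)+\frac12(P(\xi)+\chi)^2}{m}+O(m^{-3/2})\right).$$

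Proof. For $|z|<1$ we have $\Gamma=(1-z^2)^{p/2}\cosh(p\operatorname{artanh}z-\sqrt m\,\xi)$. With $p=m+1-\tau$, Taylor's formula gives
$$p\operatorname{artanh}z-\sqrt m\,\xi=m^{-1/2}(P(\xi)+\xi+\chi)+O(m^{-5/4}),$$
$$\frac p2\log(1-z^2)=-\frac{\xi^2}2-\frac1m\left(\frac{(1-\tau)\xi^2}2+\frac{\xi^4}4+\xi\chi\right)+O(m^{-3/2}).$$
Substitute these and collect the terms of order $1/m$. □

We will apply the lemma to a centered Gaussian pair $(\xi,X)$ with $\operatorname{Var}\xi=r$, $\operatorname{Var}X=1$ and squared correlation $c$. Let $\tilde E$ denote expectation after multiplying the law by $\sqrt{1+r}\,e^{-\xi^2/2}$. Under $\tilde E$ the pair is still centered Gaussian, $\xi$ has variance $\tau$, and the squared correlation is
$$\tilde c=\frac{c}{1+r(1-c)}.$$
The polynomial $P$ is $\tau^{3/2}/3$ times the third Hermite polynomial of $\xi/\sqrt\tau$. Consequently
$$\tilde EQ=-\frac{\tau^2}4,\qquad \min_\chi\tfrac12\tilde E\big(P(\xi)+\chi(X)\big)^2=\frac{\tau^3}3(1-\tilde c^{\,3}),\tag{11}$$
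and the minimizing $\chi$ is an odd polynomial. The relevant value of $c$ will be
$$c_*=1-\frac1{a^q\|K_a\|^2}=\frac d{2(d+2)},$$
for which $\tilde c=\rho^2$.

### 5.2 The minimax risk to second order

**Theorem 5.2** *Assume (1), and let $d\ge1$ be fixed. On $S_d$ and on $\mathbf R^d$, both $\underline R_p$ and $\overline R_p$ equal*
$$\Lambda_p\left\{1+\frac1p\left(-\frac\tau4+\frac{\tau^3}3(1-\rho^6)\right)+o\Big(\frac1p\Big)\right\}\qquad\text{as }p\to\infty .$$

Proof. *Lower bound.* In Lemma 3.1 take $\eta=0$, $L=am^{-1/4}$ and $b=a+L$. Let $U$ be uniform on $[-L,L]$, and let $\sigma$ be an independent symmetric sign. Put $T=Y(K_a)$, and let $X$ be $T-Y(k)/N$ divided by its standard deviation for a fixed drift. The pair $(T,X)$ is sufficient. So it is enough to consider estimators of the form
$$T+am^{-3/2}\chi(T,X).$$

Let $E_0$ refer to the drift $Uk$, with $U$ uniform as above, and put $\xi=\sqrt m(T-U)/a$. Under $E_0$, the pair $(\xi,X)$ is centered Gaussian and independent of $U$, and $\operatorname{Var}\xi=r$. Its squared correlation is $1-1/(N\|K_a\|^2)$. This tends to $c_*$, because $a^q\le N\le(a+L)^q$.

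The likelihood ratio of the drift $\sigma g_a+Uk$ to the drift $Uk$ is $\exp(\sigma\sqrt m\,\xi-rm/2)$. The estimation error is $a(z-\sigma)$. Hence the prior average of the risk is
$$a^pe^{-rm/2}E_0\Gamma(\xi,\chi(T,X)).\tag{12}$$

We bound (12) from below by discarding the event $|\xi|>\log m$. On the remaining event, Lemma 5.1 shows that $\Gamma(\xi,\pm\log^4m)>\Gamma(\xi,0)$ for large $m$. Since $\Gamma$ is convex in $\chi$, truncating $\chi$ at $\pm\log^4m$ does not increase it there. So we may assume $|\chi|\le\log^4m$ and apply Lemma 5.1.

Given $(\xi,X)$ with $|\xi|\le\log m$, the laws of $T=U+a\xi/\sqrt m$ and $U$ are within total variation distance $m^{-1/4}\log m$. Also $(P+\chi)^2=O(\log^8m)$. Therefore, in the term of order $1/m$, we may replace $\chi(T,X)$ by $\chi(U,X)$ at a cost $o(1/m)$. We may then restore the event $|\xi|>\log m$ in the expanded expression, since the Gaussian tail is smaller than every power of $1/m$.

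Now condition on $U$ and use (11). Uniformly over all estimators,
$$\sqrt{1+r}\,E_0\Gamma\ge1+\frac1m\left(-\frac{\tau^2}4+\frac{\tau^3}3(1-\rho^6)\right)+o(1/m).$$
Together with (10) and Lemma 3.1, this is the required lower bound.

*Upper bound.* Fix $\vartheta\in(0,1)$ and an odd, bounded, Lipschitz function $\chi$. Apply Lemma 3.2 with $b=\vartheta a$ and $\psi=am^{-3/2}\chi$. Write
$$\Delta(F)=\langle K_a,F\rangle+W(K_a)+\psi\big(\langle H,F\rangle+W(H)\big)$$
for the error. We have $K_b\le\vartheta^{-q}K_a$, and $D/\|K_a\|$ depends only on $\vartheta$ and $d$. Hence
$$\operatorname{Lip}(\psi)\,|H|\le O(1/m)\,K_a .$$
For large $m$, it follows that $\Delta(F)$ is nondecreasing in $F$ for every realization of $W$.

Let $|F(y)|\le y$. Since $\psi$ is odd, we may assume $\langle K_a,F\rangle\ge0$. The negative part of $\Delta(F)$ is then at most $|W(K_a)|+\sup|\psi|$. By Stirling's formula, the $L_p$-norm of this bound is $a(\sqrt{r/e}+o(1))$. Since $r<1$, we have $r/e<e^{-r}$. So the contribution of the negative part is exponentially small in $p$ relative to $a^pe^{-rm/2}$.

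The positive part is largest for $F(y)=y$. On the support of the kernels, this drift equals $a-g_a$. Recall that $\int K_a\,d\nu=1$ and $\int H\,d\nu=0$. Removing the drift $-g_a$ by a change of measure gives
$$E\Delta(F)_+^p\le a^pe^{-rm/2}E\big[e^{-\sqrt m\,\xi}(1+z)_+^p\big],$$
where $\xi=\sqrt m\,W(K_a)/a$, $X=W(H)$ and $z=\xi m^{-1/2}+\chi(X)m^{-3/2}$. By scaling, the law of $(\xi,X)$ does not depend on $p$.

The integrand is at most $e^{pz-\sqrt m\xi}=O(e^{|\xi|})$, so the event $|\xi|>\log m$ is negligible. On its complement, the symmetry $(\xi,X)\mapsto(-\xi,-X)$ allows us to replace the integrand by $\Gamma(\xi,\chi(X))$. Lemma 5.1, (10) and (11) now give
$$\limsup_{p\to\infty}p\left(\frac{\overline R_p}{\Lambda_p}-1\right)\le-\frac\tau4+\frac12\tilde E\big(P(\xi)+\chi(X)\big)^2 .$$
Odd bounded Lipschitz functions approximate the minimizer in (11). So the last term may be replaced by $\tau^3(1-\tilde c^{\,3})/3$.

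Finally let $\vartheta\to1$. In $L_2(\nu)$,
$$\partial_aK_a=G_a^{-1}\big(I_{[0,a]}-a^qK_a\big).$$
Thus $H$ converges to a unit vector proportional to $K_a-a^{-q}I_{[0,a]}$. Its squared correlation with $K_a$ is $c_*$. Hence $\tilde c\to\rho^2$, which proves the upper bound. □

For $d=2$ we have $\tau=2/5$ and $\rho^2=1/6$. The coefficient of $1/p$ is
$$-\frac1{10}+\frac8{375}\Big(1-\frac1{216}\Big)=-\frac{319}{4050},$$
which gives the formula in Section 1.

For the same $a$, the two-point prior on $\pm g_a$ gives the expansion with $\rho^6$ replaced by $1$. The Epanechnikov estimator gives it with $\rho^6$ replaced by $0$. The minimax risk lies strictly between the two for large $p$. On $S_2$, its distance from the kernel bound is asymptotically $1/216$ of the gap between them.
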